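\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wq}{\eta_{\mathrm{wq}}}
\newcommand{\clip}{\operatorname{clip}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Minimax Coverage for Out-of-distribution Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the uncertainty set of a contextual robust program can be calibrated when $N$ samples come from one distribution and the decision is made under another. Cai, Jiang and Li scale a box by a weighted quantile, and prove a coverage error of order $1/N$ if the density ratio is bounded above and below. We give a new rule for scaling the same box, with a guarantee for every density ratio. If the ratio has a finite moment of order $r>1$, the error is $O(N^{-(r-1)})$, and the realized coverage fluctuates by $O(N^{-\min\{1/2,\,1-1/r\}})$. Both rates are minimax optimal, and the rule does not need to know $r$. We also find the exact worst-case order of the error of the original rule and of weighted conformal prediction. For $r\ge2$ and levels above one half it is $N^{-1+1/(2(r-1))}$, which improves the bound $N^{-1+1/r}$ of Lei and Cand\`es whenever $r>2$.
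\end{abstract}

\section{Introduction}

In contextual robust optimization, a decision maker sees covariates, forms an uncertainty set for an unobserved cost vector, and optimizes against the worst cost in that set. The set should contain the cost with a prescribed probability $\alpha$. Less coverage understates the risk, and more coverage makes the decision needlessly cautious. \citet{cai2024} posed this problem for a test distribution that differs from the training distribution. They scale a predicted box by one number, a quantile of $N$ calibration scores weighted by the density ratio $w$. Their main theorem states that if $w$ is known and $0<\underline w\le w\le\bar w$, then
\begin{equation}\label{eq:source}
|\text{test coverage}-\alpha|\le\frac1{N+1}\cdot\frac{\bar w}{\underline w}.
\end{equation}
The assumption fails even for a shift in the mean of a Gaussian, and \eqref{eq:source} leaves open whether a different scaling would do better. We address both points through three contributions.

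First, we propose a sequential calibration rule that returns a bounded box of the same form. For every density ratio and every $k>0$, its coverage error is at most a constant times the test expectation of $\min\{1,w/N\}^k$ (Theorem~\ref{thm:main}). This is $O(N^{-(r-1)})$ under an $r$-th moment of $w$. A second moment therefore suffices for the rate in \eqref{eq:source}, and for bounded ratios or Gaussian mean shifts the error decays faster than every power of $N$.

Second, we prove matching lower bounds (Theorem~\ref{thm:lower}). For all $r>1$ at once, the rule is minimax optimal in both its coverage error and the fluctuation of its realized coverage, including the dependence on the size of the shift.

Third, we determine the worst-case error of the weighted quantile and of weighted conformal prediction up to constants (Theorem~\ref{thm:wq}). This sharpens the known bounds for both methods and shows that both are polynomially worse than the new rule.

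\medskip
\textbf{Related Literature.} Weighted conformal prediction is due to \citet{tibshirani2019}, and \citet{podkopaev2021} apply it to label shift. It uses the weight of the test point and covers with probability at least $\alpha$. The closest two-sided result we know for unbounded ratios is Proposition~1 of \citet{lei2021}, which bounds its overcoverage by $O(N^{-1+1/r})$. Its randomized version has coverage exactly $\alpha$ (see, e.g., \citealp{li2026}). Both versions can return unbounded sets, and under label shift they do so with probability that need not vanish as $N$ grows (Section~\ref{sec:value}). The test weight is thus often dropped, as in \citet{cai2024} and \citet{choi2026}.

Another line of work studies coverage conditional on the calibration data \citep{px2026,pournaderi2026a,pournaderi2026b,wang2026,isaev2026}. The minimax scale $\sqrt{(1+\chi^2)/N}$ of its fluctuation is known from \citet{pournaderi2026a} and \citet{isaev2026}, and \citet{pournaderi2026b} obtains stable limits for heavier tails. We do not claim these scales as new. Our point is that they are compatible with a far smaller marginal error.

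Our algorithm draws on three earlier ideas. Rejection sampling was used for prediction sets under shift by \citet{park2022}. Its accuracy for drawing a single test sample under divergence constraints was determined by \citet{block2023}, where the exponent $r-1$ also arises. Adjusting a quantile level after each hit or miss is the idea of adaptive conformal inference \citep{gibbs2021}. The particular mean-preserving update we use is a splitting step of the kind used in survey sampling \citep{deville1998}.

\section{Problem Setup}

\subsection{Robust Contextual LP}

Let $c\in\mathbb R^n$ be a cost vector and $z\in\mathbb R^d$ its covariates. After observing $z$, one solves
\[
\min_x\ \max_{c\in\cU(z)}\ c^\top x\qquad\text{s.t. } Ax=b,\ x\ge0 .
\]
The optimal value bounds the realized cost whenever $c\in\cU(z)$. Following \citet{cai2024}, we use the boxes
\[
\cU_\eta(z)=\big[\hat f(z)-\eta\hat h(z),\ \hat f(z)+\eta\hat h(z)\big].
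\]
The center $\hat f$ and the positive half-widths $\hat h$ are fitted on separate data and treated as fixed. In terms of the score
\[
S(c,z)=\max_{j\le n}\frac{|c_j-\hat f(z)_j|}{\hat h(z)_j},
\]
we have $c\in\cU_\eta(z)$ exactly when $S(c,z)\le\eta$. It remains to choose the threshold $\eta$.

\subsection{Distribution Shift}

The calibration set $\cD_2$ consists of $N$ i.i.d.\ pairs $(c_i,z_i)\sim\cP$, and the test pair is an independent draw from $\cQ$. As in \citet{cai2024}, both distributions have densities and the ratio $w=d\cQ/d\cP$ exists. It depends only on $z$ under covariate shift and only on $c$ under label shift; we allow it to depend on both. Write $W=w(c,z)$ and
\[
F(\eta)=\cQ(S\le\eta),\qquad \alpha_0=\min\{\alpha,1-\alpha\},
\]
where $\alpha\in(0,1)$. The boundary of a box has measure zero. Hence $F$ is continuous, and the scores are almost surely positive and distinct.

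For a threshold $\eta$ computed from $\cD_2$, the \emph{realized coverage} is $F(\eta)$, and
\[
\Pb\big(c_{\rm new}\in\cU_\eta(z_{\rm new})\big)=\E F(\eta).
\]
We call $|\E F(\eta)-\alpha|$ the \emph{coverage error}; it is the left side of \eqref{eq:source}. We call $\E|F(\eta)-\alpha|$ the \emph{fluctuation}. Both must be controlled, since a random choice between a tiny box and a huge box can have a small coverage error and be useless.

We measure the shift by
\[
\rho_r=(\E_\cP W^r)^{1/(r-1)}=(\E_\cQ W^{r-1})^{1/(r-1)}\quad(r>1),\qquad
\psi_k=\E_\cQ\big[\min\{1,W/N\}^k\big]\quad(k>0),
\]
and set $\rho_\infty=\operatorname{ess\,sup}w$. Here $\log\rho_r$ is the R\'enyi divergence of order $r$, so $\rho_r\ge1$ is nondecreasing in $r$, and $\rho_2=1+\chi^2(\cQ\|\cP)$. For every density ratio, $\psi_k\to0$ as $N\to\infty$, and
\begin{equation}\label{eq:psirho}
\psi_{r-1}\le(\rho_r/N)^{r-1}.
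\end{equation}

Two existing methods serve as benchmarks. The weighted quantile of \citet{cai2024} is
\[
\wq=\min\Big\{\eta\ge0:\ \sum_{i=1}^NW_i\ind\{S_i\le\eta\}\ge\alpha\sum_{i=1}^NW_i\Big\},
\]
and the weighted conformal set of \citet{tibshirani2019} is
\begin{equation}\label{eq:wcp}
\cU_{\rm wc}(z)=\big\{c:\ Z(S(c,z))<\alpha\, w(c,z)\big\},\qquad
Z(s)=\sum_{i=1}^NW_i\big(\ind\{S_i<s\}-\alpha\big).
\end{equation}

\section{OOD Robust Optimization}

\subsection{Algorithm}

Algorithm~\ref{alg:seq} replaces only the calibration step of \citet{cai2024}. One half of $\cD_2$, the pilot, gives a rough map $\hat q$ from levels to thresholds. The other half is read one point at a time. In round $t$, a threshold $\eta_t$ is fixed before the next point is seen. That point is then accepted with a probability proportional to its weight, up to a cap, and acceptance ends the run.

\begin{algorithm}[ht]
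\caption{OOD-RO with Sequential Calibration}\label{alg:seq}
\begin{algorithmic}[1]
\State \textbf{Input}: $\cD_2$ of size $N\ge2$, models $\hat f,\hat h$, density ratio estimate $\hat w$, level $\alpha$
\State Set $m=\lfloor N/2\rfloor$. Take two disjoint parts of $\cD_2$, with scores and $\hat w$-weights $(S_i',W_i')_{i\le m}$ and $(S_t,W_t)_{t\le m}$
\Statex \textit{Pilot quantiles}
\State Set $\hat\mu=\frac1m\sum_iW_i'$. If $\hat\mu=0$, output $\hat\eta=\max_iS_i'$ and stop
\State For $y\in[0,1]$, let $\hat q(y)=\min\big\{S_i':\ \sum_jW_j'\ind\{S_j'\le S_i'\}\ge y\,m\hat\mu\big\}$
\Statex \textit{Sequential adjustment}
\State Set $y_1=\alpha$
\For{$t=1,\dots,m$}
\State Set $\eta_t=\hat q(y_t)$ and $I_t=\ind\{S_t\le\eta_t\}$
\State Set $\gamma_t=m/(m+1-t)^2$ and $a_t=\min\{\gamma_tW_t/\hat\mu,\ 1/2\}$
\State With probability $a_t$, accept the point and exit the loop
\State Set $y_{t+1}=(y_t-a_tI_t)/(1-a_t)$. If $y_{t+1}\notin[0,1]$, exit the loop
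\EndFor
\State \textbf{Output}: the last threshold computed, $\hat\eta=\eta_t$, and the box $\cU_{\hat\eta}(z)$
\end{algorithmic}
\end{algorithm}

The accepted point stands in for the test point. Apart from the cap, it is a draw from $\cQ$ that is independent of $\eta_t$. So it suffices to cover the accepted point with probability $\alpha$, and this is something the algorithm can observe and control. The level $y_t$ is the coverage still owed given that round $t$ is reached, and the update enforces
\[
y_t=a_tI_t+(1-a_t)\,y_{t+1}.
\]
An error of the pilot in one round is thereby compensated in later rounds. The rates $\gamma_t$ start at $1/m$, which keeps the level close to $\alpha$. They then increase, so that the data are very unlikely to run out.

The output is always a pilot score, so the box is bounded and the robust problem remains a linear program. Calibration takes $O(N\log N)$ operations once the scores and weights are computed. It needs no bound on the weights and is unchanged if $\hat w$ is multiplied by a positive constant.

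\subsection{Algorithm Analysis}

Our main result places no condition on the size of the density ratio. Expectations include the coin flips of the algorithm, and all proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Suppose $\hat w=w$. Let $k>0$ and $p=\max\{1+k,2k\}$. For every $N\ge2$, Algorithm~\ref{alg:seq} satisfies
\[
\Big|\Pb\big(c_{\rm new}\in\cU_{\hat\eta}(z_{\rm new})\big)-\alpha\Big|\le C\psi_k,
\qquad
\E|F(\hat\eta)-\alpha|^p\le C\psi_k,
\]
where $C$ depends only on $k$ and a positive lower bound for $\alpha_0$. In particular, for every $r\in(1,\infty)$,
\begin{equation}\label{eq:rates}
|\E F(\hat\eta)-\alpha|\le C_{r,\alpha}\Big(\frac{\rho_r}N\Big)^{r-1},
\qquad
\E|F(\hat\eta)-\alpha|\le C_{r,\alpha}\Big(\frac{\rho_r}N\Big)^{\min\{\frac12,\,1-\frac1r\}}.
\end{equation}
\end{theorem}

If $w\le\bar w$, the theorem replaces the right side of \eqref{eq:source} by $C_{k,\alpha}(\bar w/N)^k$ for every $k$, while the fluctuation is governed by $\rho_2$ and not by $\bar w$.

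It is useful to compare this with ordinary rejection sampling followed by a randomized conformal rank. Clipping the weights at $M$ leaves about $N/M$ points and changes the sampled distribution by at most $\cQ(W>M)$. For a known bound $M=\bar w$ this gives an exponentially small coverage error, but a fluctuation of order $\sqrt{\bar w/N}$. Under an $r$-th moment, guaranteeing $\cQ(W>M)=O(N^{-(r-1)})$ requires $M$ of order $N$, which leaves only $O(1)$ points. Theorem~\ref{thm:main} removes this trade-off.

The next statement covers estimated ratios, in the manner of Corollary~1 of \citet{cai2024}.

\begin{corollary}\label{cor:est}
Let $\hat w\ge0$ be fixed independently of $\cD_2$, with $\mu=\E_\cP\hat w\in(0,\infty)$, and let $d\hat\cQ=(\hat w/\mu)\,d\cP$. For every $k>0$,
\[
|\E F(\hat\eta)-\alpha|\le C_{k,\alpha}\,\E_{\hat\cQ}\Big[\min\Big\{1,\frac{\hat w}{\mu N}\Big\}^k\Big]+D_{\rm TV}(\cQ,\hat\cQ).
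\]
If $0<\underline w\le\hat w\le\bar w$, the first term is at most $C_{k,\alpha}\big(\bar w/(N\underline w)\big)^k$.
\end{corollary}

Neither rate in \eqref{eq:rates} can be improved. A \emph{calibration rule} is any measurable choice of $\eta\in(0,\infty)$ based on $\cD_2$, the functions $\hat f,\hat h,w$, and independent randomness. Let $\mathcal M_r(\rho)$ be the class of covariate shift problems with $n=d=1$, $\hat f\equiv0$, $\hat h\equiv1$ and $\rho_r\le\rho$.

\begin{theorem}\label{thm:lower}
Let $r\in(1,\infty)$ and $2\le\rho\le N$. There is $c_0>0$, depending only on $r$ and $\alpha$, such that every calibration rule satisfies
\[
\sup_{\mathcal M_r(\rho)}|\E F(\eta)-\alpha|\ge c_0\Big(\frac\rho N\Big)^{r-1},
\qquad
\sup_{\mathcal M_r(\rho)}\E|F(\eta)-\alpha|\ge c_0\Big(\frac\rho N\Big)^{\min\{\frac12,\,1-\frac1r\}}.
\]
\end{theorem}

For $r\ge2$, the second inequality is essentially the two-point bound of \citet{pournaderi2026a} and \citet{isaev2026}. We include it for completeness.

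\subsection{Exact Rates for the Existing Methods}

One may ask whether a finer analysis of the weighted quantile would give \eqref{eq:rates}. A finer analysis is possible, but it cannot go that far. Define
\[
R(N,r,\rho)=\min\Big\{\Big(\frac\rho N\Big)^{1-\frac1r},\ \ \frac\rho N\,N^{\frac1{2(r-1)}}\Big\}.
\]

\begin{theorem}\label{thm:wq}
Suppose the true density ratio is used.
\begin{enumerate}
\item[(i)] For $r\in(1,\infty]$,
\begin{equation}\label{eq:explicit}
|\E F(\wq)-\alpha|\le\max\{\alpha,1-\alpha\}\Big(\frac{\rho_r}{N+1}\Big)^{1-\frac1r}.
\end{equation}
For $r\in(1,\infty)$, both $|\E F(\wq)-\alpha|$ and $|\Pb(c_{\rm new}\in\cU_{\rm wc}(z_{\rm new}))-\alpha|$ are at most $C_\alpha R(N,r,\rho_r)$.
\item[(ii)] Let $\alpha>1/2$ and $r\in(1,\infty)$. There are $c_0>0$ and $N_0$, depending only on $r$ and $\alpha$, such that for all $N\ge N_0$ and $2\le\rho\le N$, some problem in $\mathcal M_r(\rho)$ has
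\[
\E F(\wq)\le\alpha-c_0R(N,r,\rho),\qquad
\Pb\big(c_{\rm new}\in\cU_{\rm wc}(z_{\rm new})\big)\ge\alpha+c_0R(N,r,\rho).
\]
\end{enumerate}
\end{theorem}

Since $\underline w\le1$, the case $r=\infty$ of \eqref{eq:explicit} is smaller than \eqref{eq:source} for every $N$. Inequality \eqref{eq:explicit} charges the largest weight in the sample, which gives the exponent of \citet{lei2021}. The gain for $r>2$ comes from anti-concentration. A large weight matters only if it straddles the empirical quantile, and that quantile is spread over a window of order at least $N^{-1/2}$.

Algorithm~\ref{alg:seq} may fluctuate more than $\wq$ by a constant factor. A mixture of the two makes this loss arbitrarily small in the limit and keeps the coverage guarantee.

\begin{corollary}\label{cor:mix}
Suppose $\hat w=w$, and let $\varepsilon\in(0,1/2)$. There is a rule with a finite threshold $\eta^\varepsilon$ such that $|\E F(\eta^\varepsilon)-\alpha|\le C_{k,\alpha,\varepsilon}\psi_k$ for all $k>0$ and $N\ge4/\varepsilon$. If $\rho_2<\infty$, it also satisfies
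\[
\limsup_{N\to\infty}N\,\E\big(F(\eta^\varepsilon)-\alpha\big)^2
\le\frac1{1-\varepsilon}\limsup_{N\to\infty}N\,\E\big(F(\wq)-\alpha\big)^2+C_\alpha\varepsilon\rho_2 .
\]
\end{corollary}

\section{Values of Sequential Calibration}\label{sec:value}

Table~\ref{tab:rates} lists the rates for a fixed bound on $\rho_r$. We then illustrate them on the analytical example of \citet{cai2024}.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $r=3/2$ & $r=2$ & $r=3$ & $r=5$\\
\midrule
Upper bound for $\cU_{\rm wc}$ \citep{lei2021} & $N^{-1/3}$ & $N^{-1/2}$ & $N^{-2/3}$ & $N^{-4/5}$\\
Exact order for $\wq$ and $\cU_{\rm wc}$ (Theorem~\ref{thm:wq}) & $N^{-1/3}$ & $N^{-1/2}$ & $N^{-3/4}$ & $N^{-7/8}$\\
Algorithm~\ref{alg:seq}, minimax (Theorems~\ref{thm:main} and~\ref{thm:lower}) & $N^{-1/2}$ & $N^{-1}$ & $N^{-2}$ & $N^{-4}$\\
\bottomrule
\end{tabular}
\caption{Worst-case coverage error under an $r$-th moment of the density ratio, for $\alpha>1/2$.}\label{tab:rates}
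\end{table}

In that example the decision is $x\in[-1,1]$. Under $\cP$, the cost is $c=z+\epsilon$, with independent $z\sim\mathcal N(0,\sigma_1^2)$ and $\epsilon\sim\mathcal N(0,\sigma_2^2)$.

\paragraph{Covariate Shift.} Move the mean of $z$ to $s>0$ and put $\tau=s^2/\sigma_1^2$. The ratio is log-normal, so \eqref{eq:source} does not apply, but $\rho_r=e^{r\tau/2}$ is finite for every $r$. Theorem~\ref{thm:wq} with $r=1+\sqrt{(\log N)/\tau}$ bounds the error of the weighted quantile by
\[
C_\alpha N^{-1}\exp\big(\tau/2+\sqrt{\tau\log N}\big).
\]
The error of Algorithm~\ref{alg:seq} is $O(N^{-k})$ for every $k$, and its fluctuation is $O(\sqrt{e^\tau/N})$.

\paragraph{Label Shift.} Move the mean of $c$ to $s>0$ and keep the law of $z$ given $c$. The same bounds hold with $\tau=s^2/(\sigma_1^2+\sigma_2^2)$. Now $w(c)\to\infty$ as $c\to\infty$, while the function $Z$ in \eqref{eq:wcp} is bounded. Hence $\cU_{\rm wc}(z)$ contains all large $c$, for every $N$ and every $z$. The exact randomized version replaces $\alpha w$ in \eqref{eq:wcp} by $(\alpha-U)w$, with $U$ uniform on $[0,1]$, so it contains all large $c$ with probability $\alpha$. Such a set gives every $x>0$ an infinite robust cost, however negative $z$ is. The box of Algorithm~\ref{alg:seq} is always bounded.

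\medskip
\textbf{Discussions.} Under moment conditions on the density ratio, the weighted quantile is polynomially less accurate than the best scaling of the same box. The best rate can be reached without increasing the order of the fluctuation. Our results have several limits. The new rule is randomized. Its constants are not optimized and we have not tested it numerically, so we make no claim of an advantage at small $N$. As in \eqref{eq:source}, coverage is averaged over the covariates. Finally, when the ratio is estimated, the total variation term in Corollary~\ref{cor:est} can dominate the calibration error.

\appendix

\section{Proof of Theorems}\label{app:proofs}

Besides textbook inequalities, we use the following three results.
\begin{itemize}
\item \citep{burkholder1973} For martingale differences $d_t$ and $p>1$,
\begin{equation}\label{eq:burk}
\E\Big|\sum_td_t\Big|^p\le C_p\Big[\sum_t\E|d_t|^p+\ind\{p>2\}\,\E\Big(\sum_t\E[d_t^2\mid\cF_{t-1}]\Big)^{p/2}\Big].
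\end{equation}
\item \citep{rosenthal1970} For independent $\zeta_i\ge0$ and $k\ge1$,
\begin{equation}\label{eq:ros}
\E\Big(\sum_i\zeta_i\Big)^k\le C_k\Big[\Big(\sum_i\E\zeta_i\Big)^k+\sum_i\E\zeta_i^k\Big].
\end{equation}
\item \citep{esseen1968} For i.i.d.\ $\zeta,\zeta',\zeta_1,\dots,\zeta_N$ and $v>0$, with an absolute constant $C$,
\begin{equation}\label{eq:esseen}
\Pb\Big(\Big|\sum_i\zeta_i\Big|\le v\Big)\le\frac{Cv}{\sqrt{N\,\E\big[\min\{|\zeta-\zeta'|,v\}^2\big]}} .
\end{equation}
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}

In this proof, $C$ depends only on $k$ and a lower bound for $\alpha_0$. Note that $m\ge N/3$, and that $p>2$ exactly when $k>1$, in which case $p=2k$. Put $V=\min\{1,W/N\}$. Markov's inequality and the bound $V^j\le(W/N)V^{j-1}$ give
\begin{equation}\label{eq:facts}
\cQ(W>N/x)\le x^k\psi_k\quad(x\ge1),\qquad \E_\cP V^j\le\psi_{j-1}/N\quad(j>1).
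\end{equation}
Since $p-1\ge k$, and by Jensen's inequality,
\begin{equation}\label{eq:facts2}
\psi_{p-1}\le\psi_k\le1,\qquad \psi_1^{p/2}\le\psi_k\ \text{ if }p>2.
\end{equation}
We first control the pilot error
\[
\Delta=\sup_{s\in[0,\infty]}\Big|\frac1m\sum_{i=1}^mW_i'\ind\{S_i'\le s\}-F(s)\Big|.
\]

\begin{lemma}\label{lem:pilot}
We have $\E[\min\{1,\Delta\}^p]\le C\psi_k$. If $\Delta\le1/2$, then $\hat\mu\in[1/2,3/2]$ and $|F(\hat q(y))-y|\le2\Delta$ for all $y\in[0,1]$.
\end{lemma}

\begin{proof}
Some pilot weight exceeds $N$ with probability at most $m\,\cP(W>N)\le\cQ(W>N)\le\psi_k$. Outside this event, $W_i'=NV_i'$ for all $i$, where $V_i'=\min\{1,W_i'/N\}$. Moreover,
\[
0\le F(s)-\E_\cP[NV\ind\{S\le s\}]\le\cQ(W>N)\le\psi_k .
\]
So outside this event $\Delta\le\psi_k+3\Gamma$, where
\[
\Gamma=\sup_s\Big|\sum_{i=1}^m\big(V_i'\ind\{S_i'\le s\}-\E_\cP[V\ind\{S\le s\}]\big)\Big|.
\]
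Symmetrization with independent signs $\epsilon_i$ gives $\E\Gamma^p\le2^p\,\E\sup_s|\sum_i\epsilon_iV_i'\ind\{S_i'\le s\}|^p$. Given the data, this supremum is a maximum of partial sums taken in the order of the scores. Doob's and Khintchine's inequalities therefore yield $\E\Gamma^p\le C\,\E(\sum_iV_i'^2)^{p/2}$. If $p\le2$, this is at most $Cm\,\E_\cP V^p$. If $p>2$, it is at most $C[(m\,\E_\cP V^2)^{p/2}+m\,\E_\cP V^p]$ by \eqref{eq:ros}. Both bounds are at most $C\psi_k$ by \eqref{eq:facts} and \eqref{eq:facts2}. This proves the first claim.

Taking $s=\infty$ gives $|\hat\mu-1|\le\Delta$. Let $G(s)=(m\hat\mu)^{-1}\sum_iW_i'\ind\{S_i'\le s\}$. Then $|G-F|\le|1-\hat\mu|G+\Delta\le2\Delta$. The last claim follows because $G(\hat q(y)-)\le y\le G(\hat q(y))$ and $F$ is continuous.
\end{proof}

By the lemma, $\Pb(\Delta>1/2)\le C\psi_k$. Since $|F(\hat\eta)-\alpha|\le1$, it suffices to fix a pilot with $\Delta\le1/2$ and prove that, conditionally on it,
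\begin{equation}\label{eq:goal}
|\E F(\hat\eta)-\alpha|+\E|F(\hat\eta)-\alpha|^p\le C(\Delta^p+\psi_k).
\end{equation}
All probabilities below are conditional on this pilot.

Generate the coins for all $t\le m$ as $\xi_t=\ind\{U_t\le a_t\}$, with independent uniform variables $U_t$. Because $a_t$ depends only on $W_t$ and the pilot, the triples $(S_t,W_t,\xi_t)$ are independent. Let $\cF_t$ be generated by the first $t$ of them.

\paragraph{Step 1: the run ends early.}
Put $u_t=m/(m+1-t)$, so that $\gamma_t=u_t^2/m$. The sequence $u_t$ increases from $u_1=1$, and
\begin{equation}\label{eq:u}
u_{t+1}\le2u_t,\qquad u_t-1\le\sum_{s\le t}\gamma_s\le2u_t .
\end{equation}
The second part uses $\frac1i-\frac1{m+1}\le\sum_{j=i}^mj^{-2}\le\frac2i$ with $i=m+1-t$.

Let $B$ be a median of $W$ under $\cQ$. Then
\[
B\ge\E_\cP[W\ind\{W\le B\}]\ge\tfrac12,\qquad \psi_k\ge\tfrac12\min\{1,B/N\}^k .
\]
If $m<4B$, then $\psi_k\ge12^{-k}/2$ and \eqref{eq:goal} is trivial. So assume $m\ge4B$, and let $t^*$ be the last $t$ with $\gamma_t\le1/(4B)$. Since $\gamma_1=1/m$ and $\gamma_m=m$, we have $1\le t^*<m$.

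For $t\le t^*$, we have $a_t=\gamma_tW_t/\hat\mu$ on $\{W_t\le B\}$. Hence $\Pb(\xi_t=1)\ge(\gamma_t/\hat\mu)\,\cQ(W\le B)\ge\gamma_t/3$, and by \eqref{eq:u},
\begin{equation}\label{eq:survive}
\Pb(\xi_1=\dots=\xi_t=0)\le e^{-(u_t-1)/3}\qquad(t\le t^*).
\end{equation}
As $u_{t^*}\ge u_{t^*+1}/2>\frac14\sqrt{m/B}$, the event $\mathcal E=\{\xi_1=\dots=\xi_{t^*}=0\}$ satisfies
\begin{equation}\label{eq:E}
\Pb(\mathcal E)\le C(B/m)^k\le C\psi_k .
\end{equation}

Let $T$ be the minimum of $t^*$ and the last round executed. It is a stopping time, and $\hat\eta=\eta_T$ outside $\mathcal E$. It is therefore enough to prove \eqref{eq:goal} for $\eta_T$. On $\{T\ge t\}$, the variables $y_t\in[0,1]$ and $\eta_t$ are $\cF_{t-1}$-measurable.

By \eqref{eq:u} and \eqref{eq:survive}, $\Pb(T\ge t)\le e^{1/3-u_t/6}$ for every $t\le m$. Thus $\Pb(u_T\ge x)\le e^{1/3-x/6}$, and for every $j\ge0$,
\begin{equation}\label{eq:uT}
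\frac1m\sum_{t\le T}u_t^j\le u_T^j,\qquad \E u_T^j\le C_j .
\end{equation}

\paragraph{Step 2: the accepted point is nearly a test point.}
For any function $\varphi$ with $|\varphi|\le1$, we have $\E_\cP[W\varphi(S)]=\E_\cQ\varphi(S)$. Consequently,
\begin{equation}\label{eq:cap}
\Big|\E[a_t\varphi(S_t)]-\frac{\gamma_t}{\hat\mu}\E_\cQ\varphi(S)\Big|
\le\E_\cP\Big(\frac{\gamma_tW}{\hat\mu}-\frac12\Big)^+
\le2\gamma_t\,\cQ\Big(W>\frac1{4\gamma_t}\Big)\eqqcolon e_t .
\end{equation}
By independence, this also holds conditionally on $\cF_{t-1}$ when $\varphi$ is $\cF_{t-1}$-measurable. Since $1/(4\gamma_t)\ge N/(12u_t^2)$, inequality \eqref{eq:facts} gives $e_t\le Cu_t^{2+2k}\psi_k/m$. By \eqref{eq:uT},
\begin{equation}\label{eq:sume}
\sum_{t\le T}e_t\le Cu_T^{2+2k}\psi_k .
\end{equation}

\paragraph{Step 3: the level stays near $\alpha$.}
Define
\[
D_t=\ind\{T\ge t\}(1-\xi_t)\frac{a_t}{1-a_t}(y_t-I_t),\qquad \bar y=\alpha+\sum_tD_t .
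\]
For $t\le T$, $D_t$ equals $y_{t+1}-y_t$ after a rejection and zero after an acceptance. Let $\cA=\{\xi_T=1\}$. Then $\bar y=y_T$ on $\cA$, and $\bar y=y_{T+1}$ on $\cA^c$. Because $a_t\le1/2$, we always have $\bar y\in[-1,2]$.

Averaging over the coin cancels the factor $1/(1-a_t)$. So \eqref{eq:cap} and Lemma~\ref{lem:pilot} give, on $\{T\ge t\}$,
\[
\big|\E[D_t\mid\cF_{t-1}]\big|=\big|\E[a_t(y_t-I_t)\mid\cF_{t-1}]\big|
\le2\gamma_t|y_t-F(\eta_t)|+e_t\le4\gamma_t\Delta+e_t .
\]
The sum of these drifts is at most $8u_T\Delta+Cu_T^{2+2k}\psi_k$. By \eqref{eq:uT}, its $p$-th moment is at most $C(\Delta^p+\psi_k)$.

Next let $d_t=D_t-\E[D_t\mid\cF_{t-1}]$. We have
\[
|D_t|\le2a_t\le\min\{1,4\gamma_tW_t\}\le12u_t^2\min\{1,W_t/N\}.
\]
For $j\in\{2,p\}$, it follows from \eqref{eq:facts} and \eqref{eq:uT} that
\[
\sum_t\E\big[|d_t|^j\mid\cF_{t-1}\big]\le C\sum_{t\le T}u_t^{2j}\,\frac{\psi_{j-1}}N\le Cu_T^{2j}\psi_{j-1}.
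\]
Now \eqref{eq:burk}, \eqref{eq:facts2} and \eqref{eq:uT} give $\E|\sum_td_t|^p\le C\psi_k$. Adding the drift,
\begin{equation}\label{eq:level}
\E|\bar y-\alpha|^p\le C(\Delta^p+\psi_k).
\end{equation}

On $\cA^c$, either $\mathcal E$ occurs or $\bar y\notin[0,1]$, and the latter forces $|\bar y-\alpha|\ge\alpha_0$. By \eqref{eq:E}, \eqref{eq:level} and Markov's inequality,
\begin{equation}\label{eq:fail}
\Pb(\cA^c)\le C(\Delta^p+\psi_k).
\end{equation}
On $\cA$, Lemma~\ref{lem:pilot} gives $|F(\eta_T)-\alpha|\le2\Delta+|\bar y-\alpha|$. Together with \eqref{eq:level} and \eqref{eq:fail}, this proves the moment bound in \eqref{eq:goal}.

\paragraph{Step 4: the coverage identity.}
Let $Y=I_T$ on $\cA$ and $Y=\bar y$ on $\cA^c$. Then
\[
Y-\alpha=\sum_t\big[\ind\{T\ge t\}\,\xi_t(I_t-y_t)+D_t\big].
\]
Given $\cF_{t-1}$, $S_t$ and $W_t$, the $t$-th term has mean $\ind\{T\ge t\}[a_t(I_t-y_t)+a_t(y_t-I_t)]=0$. Hence $\E Y=\alpha$ exactly. Since $\cA\cap\{T=t\}=\{T\ge t,\ \xi_t=1\}$,
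\[
\E F(\eta_T)-\alpha=\E[F(\eta_T)-Y]
=\sum_t\E\big[\ind\{T\ge t\}\,a_t\,(F(\eta_t)-I_t)\big]+\E\big[(F(\eta_T)-\bar y)\ind_{\cA^c}\big].
\]
Apply \eqref{eq:cap} to $\varphi(s)=F(\eta_t)-\ind\{s\le\eta_t\}$, which has mean zero under $\cQ$. This gives
\[
|\E F(\eta_T)-\alpha|\le\E\sum_{t\le T}e_t+2\,\Pb(\cA^c)\le C(\Delta^p+\psi_k),
\]
by \eqref{eq:uT}, \eqref{eq:sume} and \eqref{eq:fail}. This completes the proof of \eqref{eq:goal}.

Finally, \eqref{eq:rates} follows by taking $k=r-1$ and using \eqref{eq:psirho}, Jensen's inequality, and $(r-1)/p=\min\{1/2,1-1/r\}$. \qed

\subsection{Proof of Corollary \ref{cor:est}}

The algorithm is unchanged when $\hat w$ is replaced by $\hat w/\mu$, which is the exact density ratio of $\hat\cQ$. Apply Theorem~\ref{thm:main} to $\hat\cQ$, and use $|\cQ(S\le\eta)-\hat\cQ(S\le\eta)|\le D_{\rm TV}(\cQ,\hat\cQ)$ for every $\eta$. The last claim holds because $\mu\ge\underline w$. \qed

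\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use \emph{two-group problems}, indexed by $\delta\in(0,1]$ and $M>1$. Put $\pi=\delta/M$. Under $\cP$, let $z$ be uniform on $[0,1]$. A point is \emph{heavy} if $z\le\pi$ and \emph{light} otherwise. Heavy points have weight $M$, and light points have weight $\omega=(1-\delta)/(1-\pi)\le1$. Thus the heavy group has mass $\delta$ under $\cQ$. The cost is positive, so $S=c$, and its conditional law depends only on the group.

Let $\kappa=1-2^{1-r}$. We have $\E_\cQ W^{r-1}\le1+\delta M^{r-1}$ and $\rho\ge2$. So the problem lies in $\mathcal M_r(\rho)$ if
\begin{equation}\label{eq:member}
\delta M^{r-1}\le\kappa\rho^{r-1}\qquad\text{or}\qquad M\le\rho .
\end{equation}
Write $\nu_\theta=\theta\,\mathrm{Unif}(0,1)+(1-\theta)\,\mathrm{Unif}(2,3)$.

\paragraph{Coverage error.}
Take $M=4N$ and $\delta=\kappa(\rho/(4N))^{r-1}$, so that \eqref{eq:member} holds and $N\pi=\delta/4$. Light scores have law $\nu_\alpha$. For $\varepsilon\in(0,1)$, heavy scores are uniform on $(0,\varepsilon)$ in problem $0$, and uniform on $(1/\varepsilon,1/\varepsilon+1)$ in problem $1$. The two problems have the same $w$.

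Couple them by sharing the covariates, the light scores and the randomness of the rule. Let $\mathcal G$ be the event that no calibration point is heavy, so $\Pb(\mathcal G^c)\le\delta/4$. On $\mathcal G$, the rule returns the same $\eta$ in both problems, and this $\eta$ does not depend on $\varepsilon$. We have $F_0\ge F_1$ everywhere, and $F_0-F_1=\delta$ on $[\varepsilon,1/\varepsilon]$. Therefore
\[
\E_0F_0(\eta)-\E_1F_1(\eta)\ge\delta\,\Pb\big(\mathcal G,\ \varepsilon\le\eta\le1/\varepsilon\big)-\delta/4 .
\]
Since $0<\eta<\infty$, the right side tends to $\delta\,\Pb(\mathcal G)-\delta/4\ge\delta/2$ as $\varepsilon\to0$. The worst-case coverage error is thus at least $\delta/4$.

\paragraph{Fluctuation.}
Let light scores have law $\nu_\alpha$, and let heavy scores have law $\nu_{\alpha\pm h}$ in problem $\pm$, where $0<h\le\alpha_0/2$. Then $F_-(\eta)\le\alpha-\delta h$ for $\eta\le2$, and $F_+(\eta)\ge\alpha+\delta h$ for $\eta>2$. The two fluctuations therefore sum to at least
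\[
\delta h\,\big(1-D_{\rm TV}(\cP_+^N,\cP_-^N)\big).
\]
Bounding the Bernoulli KL divergence by the $\chi^2$ divergence gives $\mathrm{KL}(\cP_+^N\|\cP_-^N)\le16N\pi h^2/\alpha_0$. If $N\pi h^2\le\alpha_0^2/36$, Pinsker's inequality bounds the total variation distance by $1/2$. One of the two fluctuations is then at least $\delta h/4$.

For $r\ge2$, take $\delta=1$, $M=\rho$ and $h=(\alpha_0/6)\sqrt{\rho/N}$. For $r<2$, take $\delta=\kappa^{1/r}(\rho/N)^{1-1/r}$, $M=\max\{N\delta,2\}$ and $h=\alpha_0/6$. Both choices satisfy \eqref{eq:member} and $N\pi h^2\le\alpha_0^2/36$, and give the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:wq}}\label{app:wq}

\paragraph{A formula for the error.}
Let $(S_0,W_0)$ be the score and weight of the test point, so that $W_0>0$ almost surely. Put $X=Z(S_0)/W_0$, with $Z$ as in \eqref{eq:wcp}. The weighted quantile covers the test point exactly when $X<0$. The weighted conformal set covers it exactly when $X<\alpha$.

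We use weighted exchangeability, as do \citet{tibshirani2019} and \citet{cai2024}. Draw points $0,\dots,N$ i.i.d.\ from $\cP$, and set
\[
L=\sum_jW_j,\qquad L_i=\sum_jW_j\ind\{S_j<S_i\},\qquad X_i=\alpha-\frac{\alpha L-L_i}{W_i}\quad(W_i>0).
\]
Here $X_i$ is the value of $X$ when point $i$ is treated as the test point. A change of measure and symmetry give, for bounded $\varphi$,
\begin{equation}\label{eq:exch}
\E\varphi(X)=\frac1{N+1}\,\E_\cP\sum_{i:W_i>0}W_i\,\varphi(X_i).
\end{equation}
The intervals $[L_i,L_i+W_i]$ tile $[0,L]$. With $\clip$ denoting projection onto $[0,1]$, this implies
\begin{equation}\label{eq:tile}
\sum_{i:W_i>0}W_i\clip(\alpha-X_i)=\alpha L,\qquad X_i\in(\alpha-1,\alpha)\text{ for at most one }i .
\end{equation}
Hence $\E\clip(\alpha-X)=\alpha$. The signed errors of $\wq$ and $\cU_{\rm wc}$ are therefore $\E g(X)$ and $\E g_+(X)$, where
\begin{align*}
g(x)&=\ind\{x<0\}-\clip(\alpha-x)=(1-\alpha+x)\ind\{\alpha-1<x<0\}+(x-\alpha)\ind\{0\le x<\alpha\},\\
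g_+(x)&=\ind\{x<\alpha\}-\clip(\alpha-x)=(1-\alpha+x)\ind\{\alpha-1<x<\alpha\}.
\end{align*}
Let $J=\{\alpha-1<X<\alpha\}$. By \eqref{eq:exch} and \eqref{eq:tile}, for every $v>0$,
\begin{equation}\label{eq:J}
\Pb(J,\ W_0\le v)\le\frac v{N+1},\qquad
\Pb(J)\le\frac{\E_\cP\max_iW_i}{N+1}\le\Big(\frac{\rho_r}{N+1}\Big)^{1-\frac1r}.
\end{equation}

\paragraph{Proof of (i).}
Since $|g(X)|\le\max\{\alpha,1-\alpha\}\ind_J$, inequality \eqref{eq:explicit} follows from \eqref{eq:J}. As also $0\le g_+(X)\le\ind_J$, it remains to prove $\Pb(J)\le C_\alpha R(N,r,\rho_r)$. For $r\le2$, the first entry in the definition of $R$ is the smaller one, and \eqref{eq:J} suffices. Let $r>2$ and $\rho_r<\infty$. We claim that
\begin{equation}\label{eq:anti}
\Pb(|Z(s)|\le v)\le C_\alpha v/\sqrt N\qquad\text{for all }s\text{ and all }v\ge2\rho_2/\alpha_0 .
\end{equation}
The variable $Z(s)$ is a sum of $N$ independent copies of $\zeta=W(\ind\{S<s\}-\alpha)$ under $\cP$. We have $\E|\zeta|\ge\alpha_0$ and $\E\zeta^2\le\rho_2$.

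Suppose $|\E\zeta|\le\alpha_0/2$. Then $\E|\zeta-\zeta'|\ge\E|\zeta-\E\zeta|\ge\alpha_0/2$. Using $\min\{x,v\}\ge x-x^2/(4v)$, we get
\[
\E\min\{|\zeta-\zeta'|,v\}\ge\frac{\alpha_0}2-\frac{2\rho_2}{4v}\ge\frac{\alpha_0}4 .
\]
So \eqref{eq:anti} follows from Jensen's inequality and \eqref{eq:esseen}.

Suppose instead $|\E\zeta|>\alpha_0/2$. If $v\ge N\alpha_0/4$, then \eqref{eq:anti} is trivial. Otherwise, Chebyshev's inequality bounds the probability by $16\rho_2/(\alpha_0^2N)\le8v/(\alpha_0N)$. This proves \eqref{eq:anti}.

Take $v=(2/\alpha_0)\rho_rN^{1/(2(r-1))}$, which is at least $2\rho_2/\alpha_0$. On $J$ we have $|Z(S_0)|\le W_0$. Use \eqref{eq:J} on $\{W_0\le v\}$. On $\{W_0>v\}$, condition on the test point and apply \eqref{eq:anti} with $W_0$ in place of $v$. This gives
\[
\Pb(J)\le\frac vN+\frac{C_\alpha}{\sqrt N}\,\E_\cQ[W\ind\{W>v\}]
\le\frac vN+\frac{C_\alpha v}{\sqrt N}\Big(\frac{\rho_r}v\Big)^{r-1}
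\le(1+C_\alpha)\frac vN .
\]
Together with \eqref{eq:J}, this proves (i).

\paragraph{Proof of (ii).}
We have $g_+\ge-(1-\alpha)g$ pointwise, so it suffices to show $\E g(X)\le-c_0R$. Take a two-group problem from Appendix~\ref{app:lower}, with heavy scores uniform on $(1,2)$ and light scores of law $\nu_\theta$. By \eqref{eq:J} with $v=1$,
\begin{equation}\label{eq:heavy}
\E g(X)\le\delta\,\bar g+1/N,\qquad \bar g\coloneqq\E[g(X)\mid\text{the test point is heavy}].
\end{equation}
Put
\[
\lambda=\rho N^{\frac1{2(r-1)}-\frac12},\qquad
\beta=\min\big\{1-\alpha,\ (\kappa16^{1-r})^{1/r}\big\},\qquad
\lambda_0=(2/\beta)^{r/(r-1)} .
\]
The two entries in the definition of $R$ equal $\lambda^{1-1/r}/\sqrt N$ and $\lambda/\sqrt N$, respectively.

\emph{Case 1: $\lambda\ge\lambda_0$.} Take $\delta=\beta(\rho/N)^{1-1/r}$, $M=16N\delta$ and $\theta=\alpha+\delta\le1$. Then \eqref{eq:member} holds, $\delta\sqrt N\ge2$ and $\delta\ge\beta R$.

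Some calibration point is heavy with probability at most $N\pi=1/16$. If none is, a heavy test point has $X=\omega(K-\alpha N)/M$ with $K\sim\mathrm{Bin}(N,\theta)$. Chebyshev's inequality gives $\Pb(|K-\theta N|>N\delta)\le1/(4N\delta^2)\le1/16$. So with probability at least $7/8$ we have $0\le X\le1/8$, and then $g(X)\le-3/8$. Since $g\le1/2$ everywhere,
\[
\bar g\le-\tfrac{21}{64}+\tfrac4{64}<-\tfrac14 .
\]
For $N\ge16$ we have $N\delta\ge8$, and \eqref{eq:heavy} gives $\E g(X)\le-\delta/8\le-\beta R/8$.

\emph{Case 2: $\lambda<\lambda_0$.} Take $\delta=N^{-1/2}$, $\theta=\alpha$ and $M=\varepsilon\lambda\sqrt N$, where $0<\varepsilon\le\kappa^{1/(r-1)}$ will be chosen below. Then \eqref{eq:member} holds, and
\[
\varepsilon N^{\frac1{2(r-1)}}\le M\le\varepsilon\lambda_0\sqrt N,\qquad M/N\ge\varepsilon R .
\]
Assume $N\ge16$ is large enough that $M>1$. Then $\omega\in[1/2,1]$.

Let $H$ be the number of heavy calibration points, so $\E[MH]=\sqrt N$. Condition on which points are heavy, on their scores, and on the score of the heavy test point. Then
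\[
Z(S_0)=\omega\big(K-\alpha(N-H)\big)+D,\qquad K\sim\mathrm{Bin}(N-H,\alpha),
\]
where $D$ is fixed and $|D|\le MH$. On $\{H\le N/2\}$, the variance $\sigma^2=\omega^2(N-H)\alpha(1-\alpha)$ lies in $[\alpha(1-\alpha)N/8,\ N/4]$.

Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$; it satisfies $|\phi_\sigma'|\le\sigma^{-2}$. The function $g$ has total variation $2$, support in $[-1,1]$, and integral $\frac12-\alpha$. By the Berry--Esseen theorem, on $\{H\le N/2\}$ the conditional mean of $g(X)$ is
\[
M\int g(x)\,\phi_\sigma(Mx-D)\,dx+O\Big(\frac1{\sqrt N}\Big)
=-\Big(\alpha-\frac12\Big)M\phi_\sigma(D)+O\Big(\frac{M^2}N+\frac1{\sqrt N}\Big),
\]
with constants depending only on $\alpha$.

The main term is always negative. By Markov's inequality, $\Pb(H>N/2)\le2/\sqrt N$, and the event $\{MH\le2\sqrt N\}$ has probability at least $1/2$. On the latter event, $H\le N/2$, and $\sqrt N\phi_\sigma(D)$ is bounded below by a positive constant depending only on $\alpha$. Hence, for some $c_1,C_1>0$ depending only on $\alpha$,
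\[
\bar g\le-c_1\frac M{\sqrt N}+C_1\Big(\frac{M^2}N+\frac1{\sqrt N}\Big).
\]
Substituting into \eqref{eq:heavy},
\[
\E g(X)\le-\frac MN\Big(c_1-C_1\varepsilon\lambda_0-\frac{C_1+1}M\Big).
\]
Choose $\varepsilon$ so that $C_1\varepsilon\lambda_0\le c_1/4$. Then choose $N_0$ so that $(C_1+1)/M\le c_1/4$ for $N\ge N_0$. We obtain $\E g(X)\le-c_1\varepsilon R/2$. \qed

\subsection{Proof of Corollary \ref{cor:mix}}

Split $\cD_2$ into parts of sizes $N_2=\lfloor\varepsilon N\rfloor\ge\varepsilon N/2\ge2$ and $N_1=N-N_2\ge N/2$. Let $\wq^{(-i)}$ be the weighted quantile of the part of size $N_1$ with its $i$-th point removed, and set
\[
\hat b=\frac1{N_1}\sum_{i=1}^{N_1}W_i\big(\ind\{S_i\le\wq^{(-i)}\}-\alpha\big).
\]
Then $\E\hat b=\E F(\wq^{(-1)})-\alpha$. Applying \eqref{eq:tile} to these $N_1$ points gives $\hat b=N_1^{-1}\sum_{i:W_i>0}W_ig(X_i)$ and $|\hat b|\le\max_iW_i/N_1$.

Let $\alpha'$ be the projection of $\alpha-(\varepsilon^{-2}-1)\hat b$ onto $[\alpha-\alpha_0/2,\ \alpha+\alpha_0/2]$. With probability $1-\varepsilon^2$, set $\eta^\varepsilon=\wq^{(-1)}$. Otherwise, let $\eta^\varepsilon$ be the output of Algorithm~\ref{alg:seq} at level $\alpha'$ on the other $N_2$ points.

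Theorem~\ref{thm:main} applies conditionally on the first part, because $\min\{\alpha',1-\alpha'\}\ge\alpha_0/2$. Replacing $N$ by $N_2$ multiplies $\psi_k$ by at most $(2/\varepsilon)^k$. Hence
\[
|\E F(\eta^\varepsilon)-\alpha|\le\E\big|(1-\varepsilon^2)\hat b+\varepsilon^2(\alpha'-\alpha)\big|+C_{k,\alpha,\varepsilon}\psi_k .
\]
The variable inside the expectation is at most $|\hat b|$, and it vanishes unless $|\hat b|>\alpha_0\varepsilon^2/2$. By \eqref{eq:facts}, its mean is therefore at most
\[
\E_\cP\big[W\ind\{W>\alpha_0\varepsilon^2N_1/2\}\big]\le\cQ\big(W>\alpha_0\varepsilon^2N/4\big)\le\Big(\frac4{\alpha_0\varepsilon^2}\Big)^k\psi_k .
\]
This proves the first claim. For the second, Theorem~\ref{thm:main} with $k=1$ gives
\[
\E\big(F(\eta^\varepsilon)-\alpha\big)^2\le\E\big(F(\wq^{(-1)})-\alpha\big)^2+2\varepsilon^2\Big(\frac{C_\alpha\rho_2}{N_2}+\varepsilon^{-4}\,\E\hat b^2\Big).
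\]
If $\rho_2<\infty$, then $\E\max_{i\le N_1}W_i^2=o(N)$, so $N\,\E\hat b^2\to0$. Multiply the display by $N$, and use $N/(N_1-1)\to1/(1-\varepsilon)$ and $N/N_2\le2/\varepsilon$. \qed

\end{document}
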